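# The Price of Selecting a Demand Distribution in the Newsvendor Model with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows only some moments of its demand often fits one distribution to them and uses it in the newsvendor model, whatever the costs turn out to be. We determine how close this practice can come to the minimax regret when demand lies in $[0,1]$ and the fitted distribution must match the known moments. Suppose that at most $n$ moments are known, and consider all cost ratios at which the minimax regret is at most $\varepsilon$. For large $n$ and small $\varepsilon$, the best regret that can be guaranteed is $\min\{n\varepsilon,\varepsilon^{2/3}\}$, up to constants and powers of $\log(1/\varepsilon)$. The lower bound holds even if the cost ratio is confined to any fixed open interval. Entropy maximization falls far short of this limit. With three moments, its regret can be an unbounded multiple of the minimax regret at any given cost ratio, and it has no power-law guarantee that is uniform in $n$. In contrast, the analytic center of the moment set guarantees a regret of order $\sqrt\varepsilon$ for every $n$, and $1/2$ is its best exponent uniformly in $n$.

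*Subject classifications:* newsvendor model; minimax regret; entropy; moment problems; lower bounds.

## 1. Introduction

Forecasting and ordering are often separate tasks. A forecaster turns the available information into a demand distribution, and a planner later combines it with prices and costs. The planner could instead work from the original information and minimize her maximum regret. How much is lost by passing through a single distribution, and which distribution loses the least?

Perakis and Roels (2008) derived minimax regret orders under several kinds of moment and shape information, extending Morris (1959) and Yue et al. (2006). They also used these orders to rank the usual demand distributions, and found that the entropy maximizers do well. The uniform distribution is exactly optimal when only the range is known. The exponential is within a factor 1.471 when only the mean is known and the profit margin is at most 0.9. They explained this by likening entropy to a barrier function, whose maximizer approaches the analytic center of the set of candidate distributions. They also cautioned that the approach, which ignores the costs, comes without a guarantee.

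Later evidence has been favorable. Andersson et al. (2013) compared entropy maximization with the minimax regret and the rule of Scarf (1958) on random distributions with known mean and variance, and found it better on average. Golan and Perloff (2025) reported favorable simulations for other partially identified problems. Grünwald and Dawid (2004) related entropy maximization to minimax decisions, but their entropy is tailored to one loss function. Cristi et al. (2026) showed that, on an unbounded support, every order can perform poorly even when all moments are known. Their result limits the information itself, whereas we study the further loss from compressing it into one distribution. We know of no published sharp bound on this loss.

In this paper, we bound it from both sides for demand in $[0,1]$. Our contributions are as follows.

(1) We construct sets defined by at most $n$ moments in which *every* distribution, at some cost ratio with minimax regret at most $\varepsilon$, has regret at least $\min\{n\varepsilon,\varepsilon^{2/3}\}$ up to constants and logarithms. Here $n$ is large and $\varepsilon$ is small.

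(2) We construct distributions that attain this rate up to logarithms. The $\varepsilon^{2/3}$ guarantee needs no logarithm and holds for every closed convex set of distributions.

(3) We show that entropy maximization has no constant-factor guarantee with three moments, even at a fixed cost ratio. With more moments, its regret can decay only as a power of $1/\log(1/\varepsilon)$.

(4) We show that the barrier intuition of Perakis and Roels does yield a guarantee if one uses the analytic center itself. Uniformly over moment sets, its exponent is exactly $1/2$.

Section 2 presents the model, and §3 the tools. We derive the best possible guarantee in §4, evaluate the two entropies in §5, and conclude in §6. Proofs are in the appendix.

## 2. Approaches for Selecting a Demand Distribution

### 2.1. The Newsvendor Model

Demand $D$ lies in $[0,1]$ and has cumulative distribution function (c.d.f.) $F$. Any other bounded range multiplies all regrets by its length. Let $\beta\in(0,1)$ be the cost ratio and $p=1-\beta$ the profit margin. Up to a term that does not depend on the order $y\in[0,1]$, the normalized expected profit is

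$$\Pi_F(y)=E_F[\min\{y,D\}]-\beta y=\int_0^y(p-F(x))\,dx. \tag{1}$$

Its maximizers, the *newsvendor solutions* of $F$, are the points $y^\circ$ with $F(y^\circ-)\le p\le F(y^\circ)$. All our bounds hold for every way of breaking ties.

### 2.2. The Minimax Regret Criterion

The firm's information is a nonempty, convex, weakly closed set $\mathcal D$ of distributions. For a given $\beta$, define

$$R_G(y)=\max_z\Pi_G(z)-\Pi_G(y),\qquad \rho(y)=\max_{G\in\mathcal D}R_G(y),\qquad \rho^*=\min_y\rho(y),$$

and let $y^*$ attain the minimum.

A *moment set of order $n$* consists of all distributions on the range with prescribed values of $E[D],\dots,E[D^n]$. As in Perakis and Roels (2008), the moment vector must be interior to the set of feasible moments. Equivalently, every nonzero polynomial of degree at most $n$ that is nonnegative on the range has positive expectation.

### 2.3. Cost-Independent Selection

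The forecaster selects $F\in\mathcal D$ without knowing $\beta$. The planner orders a newsvendor solution $y^\circ$ of $F$, and we compare $\rho(y^\circ)$ with $\rho^*$.

The requirement $F\in\mathcal D$ says that the forecast does not contradict what is known, and it is essential. The smallest $y$ at which the worst regret from overordering reaches the worst regret from underordering is a minimax order, and it is nondecreasing in $p$. These orders are therefore the quantiles of a single distribution, of which equation (10) of Perakis and Roels (2008) is an example. That distribution need not have the right moments.

### 2.4. Entropy Maximization and the Analytic Center

Among the densities $f$ in a moment set, the *maximum-entropy distribution* maximizes $-\int f\log f$ (Jaynes 1957). The *analytic center* maximizes the logarithmic barrier $\int\log f$, which is known in spectral estimation as Burg's entropy (see Landau 1987).

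## 3. Methodology

We use three tools, none of them new. The first is the inequality between Bayes risk and minimax risk.

**Proposition 1.** *Let $\pi$ be a probability measure on $\mathcal D$, and let $F=\int G\,d\pi(G)$. Then $F\in\mathcal D$, and for every $\beta$ its newsvendor solutions satisfy $\int R_G(y^\circ)\,d\pi(G)\le\rho^*$.*

To bound $\rho(y^\circ)$, it therefore suffices to choose $\pi$ so that an order that is bad for one distribution is also bad on average.

The second tool is the classical theory of maximal masses, including the Chebyshev–Markov–Stieltjes inequalities. For a moment set of order $n$ and an interior point $t$ of the range, let

$$\lambda(t)=\inf\{E[Q(D)]:\ \deg Q\le n,\ Q\ge0\text{ on the range},\ Q(t)=1\}.$$

**Proposition 2** (Karlin and Studden 1966, Chapters II–IV). *(a) The largest mass that a member of the moment set can place at $t$ is $\lambda(t)$, and it is attained. (b) Any two members satisfy $|F(t)-G(t)|\le\lambda(t)$.*

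The third tool is the form of the analytic center.

**Proposition 3.** *A moment set of order $n$ on a range of length $\ell$ has a unique analytic center. Its density is $f=1/P$, where $P$ is a positive polynomial of degree at most $n$, and $f\ge\lambda/\ell$.*

We also record a reduction used in all our upper bounds. If $R_H(y)>0$, the newsvendor solutions of $H$ lie on one side of $y$. Our selections are symmetric under the reflection $x\mapsto1-x$, which exchanges $p$ and $\beta$, so we may assume that they lie to the right. If $y^*\le y$, concavity then gives $R_H(y)\le R_H(y^*)\le\rho^*$. If $y^*>y$, (1) gives

$$R_H(y)\le\rho^*+\int_y^{y^*}(p-H(x))^+dx. \tag{2}$$

## 4. Derivation of the Best Possible Guarantee

**A Board of Experts.** A simple example shows the obstacle. Let $K\ge4$, and start from the uniform distribution on $\{0,1/K,\dots,(K-1)/K\}$. Expert $r\in\{1,\dots,K\}$ proposes the distribution $G_r$ obtained by moving the atom at $(r-1)/K$ to $r/K$. Let $\mathcal D$ be the convex hull of these opinions.

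A selection $F=\sum_r w_rG_r$ equals $(r-w_r)/K$ on $[(r-1)/K,r/K)$. Choose $r$ with $w_r\le1/K$, and take $p=r/K-2/K^2$. Ordering $r/K$ has regret at most $\varepsilon=2/K^3$ throughout $\mathcal D$. However, $F$ orders at most $(r-1)/K$, so its regret under $G_r$ is at least

$$\frac1K\Big(\frac1K-\frac2{K^2}\Big)\ge\frac1{2K^2}\ge\frac14\,\varepsilon^{2/3}.$$

Each of the $K$ scenarios is cheap to protect against, but no single distribution gives enough weight to all of them.

**Moments.** That set was designed freely, whereas a moment set must contain every distribution with the given moments. Our main result shows that ordinary moments nevertheless create the same obstacle.

**Theorem 1.** *Let $I\subset(0,1)$ be a nonempty open interval. There are $c,n_0,\varepsilon_0>0$, depending only on $I$, such that for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, some moment set $\mathcal D$ of order at most $n$ has the following property. For every $F\in\mathcal D$ there is a $\beta\in I$ at which $\rho^*\le\varepsilon$ and every newsvendor solution of $F$ satisfies*

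$$\rho(y^\circ)\ge c\,\min\left\{\frac{n\varepsilon}{\log^3n},\ \frac{\varepsilon^{2/3}}{\log^{7/3}(1/\varepsilon)}\right\}.$$

In particular, no selection rule can guarantee a ratio $\rho(y^\circ)/\rho^*$ below $cn/\log^3n$. Extreme margins play no role, since $I$ may be $(0.49,0.51)$.

In the construction, the lower moments confine demand to $K$ clusters of almost equal mass. The highest moment then acts as a budget shared among the clusters. It is large enough to displace any one of them appreciably, but not all of them at once.

**Matching Selections.** The next theorem shows that the rate in Theorem 1 is attained.

**Theorem 2.** *(a) Every nonempty, convex, weakly closed set of distributions on $[0,1]$ contains an $F$ whose newsvendor solutions satisfy, for all $\beta$,*

$$\rho(y^\circ)\le 18^{1/3}(\rho^*)^{2/3}.$$

*(b) Every moment set of order $n$ on $[0,1]$ contains an $F$ whose newsvendor solutions satisfy, for all $\beta$ and all $\varepsilon\in(0,1]$ with $\rho^*\le\varepsilon$,*

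$$\rho(y^\circ)\le6(n+3)\,\varepsilon\log^2(e^2/\varepsilon).$$

The selection in (a) has a geometric description. Draw the upper and lower envelopes of the c.d.f.s in $\mathcal D$. For each point on them, take a distribution whose graph passes through that point. Then average these distributions, uniformly in the sum of the point's two coordinates. The board of experts shows that only the constant in (a) can be improved.

To combine the two theorems, define

$$\Phi_n(\varepsilon)=\sup_{\mathcal D}\ \inf_{F\in\mathcal D}\ \sup_{\beta:\,\rho^*\le\varepsilon}\ \sup_{y^\circ}\rho(y^\circ),$$

where $\mathcal D$ ranges over the moment sets of order at most $n$ on $[0,1]$.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and sufficiently small $\varepsilon$,*

$$\frac{c}{\log^3(1/\varepsilon)}\le\frac{\Phi_n(\varepsilon)}{\min\{n\varepsilon,\varepsilon^{2/3}\}}\le C\log^2(1/\varepsilon).$$

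The upper bound is Theorem 2. The lower bound is Theorem 1 applied with $\min\{n,\lfloor1/\varepsilon\rfloor\}$ in place of $n$.

## 5. Regret of the Entropy-Maximizing Distributions

**Shannon's Entropy.** In Theorem 1, the unfavorable cost ratio depends on the selection. Entropy maximization can be made to fail at any cost ratio fixed in advance.

**Theorem 3.** *Fix $\beta\in(0,1)$. There are $c,\varepsilon_0>0$, depending only on $\beta$, such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, $L=\log(1/\varepsilon)$, and $3\le n\le1+L/\log16$. Then some moment set of order $n$ has $\rho^*\le10L\varepsilon$, while the newsvendor solution of its maximum-entropy distribution satisfies*

$$\rho(y^\circ)\ge\frac{c\,\varepsilon^{1/(n-1)}}{n^4L^{3/2}}.$$

With $n=3$, that is, with known range, mean, variance, and skewness, the regret can be about the square root of the minimax regret. On the same instance, the selection of Theorem 2(b) loses only logarithmic factors. With the largest admissible $n$, the regret is at least a constant times $L^{-11/2}$. Hence no bound $\rho(y^\circ)\le C(\rho^*)^a$ with $a>0$ holds for all moment sets.

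The cause is that an exponential density decays too quickly between clusters of demand. The selected distribution treats as negligible some demand levels at which the moments still allow substantial mass.

**The Analytic Center.** By Proposition 3, the analytic center cannot make this mistake. Its density at each point is at least the largest mass that the moments allow there.

**Theorem 4.** *(a) For every moment set on $[0,1]$ and every $\beta$, the newsvendor solution of the analytic center satisfies*

$$\rho(y^\circ)\le\rho^*+\sqrt{2\rho^*}.$$

*(b) For every nonempty open interval $I\subset(0,1)$ there is a $c>0$ with the following property. For all small $\varepsilon$, there are a moment set of order $O(\log(1/\varepsilon))$ and a $\beta\in I$ at which $\rho^*\le\varepsilon$ and the analytic center has $\rho(y^\circ)\ge c\sqrt\varepsilon/\log^{5/2}(1/\varepsilon)$.*

**Table 1.** Largest exponent $a$ for which $\rho(y^\circ)\le C(\rho^*)^a$ holds over all moment sets on $[0,1]$ and all cost ratios.

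| Selection | Exponent | Source |
|---|---|---|
| Maximum entropy | $0$ | Theorem 3 |
| Analytic center | $1/2$ | Theorem 4 |
| Best possible | $2/3$ | Theorems 1 and 2 |

## 6. Conclusions

For bounded demand, separating forecasting from ordering has a price that no choice of distribution removes. With at most $n$ moments, a minimax regret of $\varepsilon$ becomes $\min\{n\varepsilon,\varepsilon^{2/3}\}$ in the worst case, up to constants and logarithms, for large $n$ and small $\varepsilon$. If a distribution is to be fitted by convex optimization, the logarithmic barrier offers protection that Shannon's entropy does not.

Our examples use at least three moments and have clustered demand. They therefore do not contradict the favorable findings for one or two moments, and they say nothing about average performance. We leave open the exact logarithmic factors, and whether unimodality lowers the price.

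## Appendix

Throughout, $T_k$ is the Chebyshev polynomial, $T_k(\cos\phi)=\cos k\phi$.

### Proof of Proposition 1

A compact convex set contains its barycenters, so $F\in\mathcal D$. Integrate the identity $R_G(y^\circ)=R_G(y^*)+\Pi_G(y^*)-\Pi_G(y^\circ)$ against $\pi$, and use $\Pi_F(y^*)\le\Pi_F(y^\circ)$. ∎

### Proof of Proposition 3

Minimize $E[P(D)]-\int\log P$ over the polynomials of degree at most $n$ that are nonnegative on the range. Interiority gives $E[P(D)]\ge c\|P\|_\infty$, so the objective is coercive. It is lower semicontinuous by Fatou's lemma, so a minimizer $P$ exists.

If $P$ had a zero in the range, then $\int1/P=\infty$, and adding a small constant would lower the objective. Thus $P>0$, and stationarity says that $f=1/P$ has the prescribed moments of orders $0,\dots,n$. In particular, $E[P(D)]=\ell$.

Any density $g$ in the set satisfies $\int\log(g/f)\le\int(gP-1)=0$, with equality only if $g=f$ almost everywhere. Finally, $Q=P/P(t)$ gives $\lambda(t)\le\ell f(t)$. ∎

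### Proof of Theorem 1

We work on $[-2,2]$ and rescale in Lemma 3. Take integers $K\ge2$ and $j\ge4$, and a real $0<d\le1/2$. Set

$$m=jK,\qquad \omega(x)=T_j\big(T_K(x)/d\big).$$

Such compositions are a standard way to place zeros on several intervals (Geronimo and Van Assche 1988). For $r=1,\dots,K$, define the increasing map

$$t_r(\sigma)=-\cos\frac{(r-\frac12)\pi+\arcsin(\sigma d)}{K},\qquad -2\le\sigma\le2.$$

Then $|T_K(t_r(\sigma))|=|\sigma|d$, so $|\omega(t_r(\sigma))|=|T_j(\sigma)|$. The intervals $J_r=t_r([-2,2])\subset[-1,1]$ have disjoint interiors and length at most $2\pi d/K$. Each contains $j$ simple zeros of $\omega$ in its interior. Denote all the zeros by $x_1,\dots,x_m$, and let $U$ be the uniform distribution on them.

Let $\mathcal D$ consist of the distributions $G$ on $[-2,2]$ that share the first $2m-1$ moments of $U$ and satisfy

$$\int\omega^2\,dG=\frac1m. \tag{3}$$

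Equation (3) prescribes the moment of order $2m$.

Mark three points of $J_r$:

$$a_r=t_r\big(\cos\tfrac{\pi}{3j}\big)<b_r=t_r(1)<g_r=t_r(2).$$

The intervals $[a_r,g_r]$ are disjoint, $|\omega|\ge1/2$ on them, and $|\omega(b_r)|=1$.

Suppose that $r/K\in[\gamma,1-\gamma]$. For $\sigma\ge0$, the angle in $t_r(\sigma)$ lies in $[\gamma\pi/2,(1-\gamma)\pi]$, so its sine is at least $\gamma$. Since $1-\cos(\pi/3j)\ge1/(2j^2)$,

$$b_r-a_r\ge\frac{\gamma d}{2j^2K}. \tag{4}$$

Finally, put $v_i=1/\omega'(x_i)$ and $S(x)=\sum_iv_i^2/(x-x_i)^2$.

**Lemma 1.** *We have $\|v\|^2\le4d^2/(3m)$, and $S(b_r)\le11$ for every $r$.*

*Proof.* At the zeros of $T_j$, $|T_j'|\ge j$. Since $|T_K(x_i)|\le1/2$, we also have $|T_K'(x_i)|\ge K\sqrt3/2$. Thus $|\omega'(x_i)|\ge m\sqrt3/(2d)$, which proves the first bound.

Let $x=b_r=\cos\phi$, so that $\sigma=T_K(x)/d=\pm1$. Let $\sigma_k=\cos((2k-1)\pi/2j)$ be the zeros of $T_j$. If $T_K(x_i)=d\sigma_k$, then

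$$\frac{v_i}{x-x_i}=A_kB_i,\qquad A_k=\frac1{T_j'(\sigma_k)(\sigma-\sigma_k)},\qquad B_i=\frac{T_K(x)-T_K(x_i)}{T_K'(x_i)(x-x_i)}.$$

For either sign of $\sigma$,

$$\sum_kA_k^2=\frac1{j^2}\sum_{k=1}^j\cot^2\frac{(2k-1)\pi}{4j}\le\frac{16}{\pi^2}\sum_{k\ge1}\frac1{(2k-1)^2}=2.$$

Now fix $k$ and write $d\sigma_k=\cos\alpha$, so that $\sin^2\alpha\ge3/4$. The $K$ corresponding zeros are $\cos\phi_i$, with $\phi_i=(\alpha+2\pi i)/K$ for $i=0,\dots,K-1$. For these,

$$|B_i|=\frac{|\cos K\phi-\cos\alpha|}{2K|\sin\alpha|}\,\left|\cot\frac{\phi-\phi_i}2-\cot\frac{\phi+\phi_i}2\right|.$$

Use $(\cot a-\cot b)^2\le2\csc^2a+2\csc^2b$, together with the identities

$$\sum_i\csc^2\frac{\phi\pm\phi_i}2=K^2\csc^2\frac{K\phi\pm\alpha}2,$$

$$(\cos K\phi-\cos\alpha)^2=4\sin^2\frac{K\phi+\alpha}2\,\sin^2\frac{K\phi-\alpha}2.$$

They give $\sum_iB_i^2\le4/\sin^2\alpha\le16/3$. Hence $S(b_r)\le32/3$. ∎

The next lemma spends the budget (3) on one atom. It uses the bordered-matrix construction of a quadrature with a prescribed node (Golub 1973).

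**Lemma 2.** *If $\omega(x)\neq0$ and $\max\{1,|x|\}+\|v\|\big(1+\sqrt{S(x)}\big)<2$, then $\mathcal D$ contains a distribution with $m+1$ atoms in $(-2,2)$ whose mass at $x$ is*

$$\frac1{m\,\omega(x)^2\,(1+S(x))}.$$

*Proof.* Let $\chi=x-\sum_iv_i^2/(x-x_i)$, and set

$$M=\begin{pmatrix}\operatorname{diag}(x_1,\dots,x_m)&v\\v^\top&\chi\end{pmatrix},\qquad u=m^{-1/2}(1,\dots,1,0)^\top.$$

Let $G$ be the spectral measure defined by $\int Q\,dG=u^\top Q(M)u$. By Cauchy–Schwarz, $|\chi|\le|x|+\|v\|\sqrt{S(x)}$. Hence $\|M\|\le\max\{1,|\chi|\}+\|v\|<2$.

Let $\omega_m$ be the leading coefficient of $\omega$. By Lagrange interpolation, $\sum_iv_ix_i^k$ equals $0$ for $k\le m-2$ and $1/\omega_m$ for $k=m-1$. By induction,

$$M^ku=m^{-1/2}(x_1^k,\dots,x_m^k,0)^\top\quad(k<m),\qquad M^mu=m^{-1/2}(x_1^m,\dots,x_m^m,1/\omega_m)^\top.$$

Inner products of these vectors show that $G$ and $U$ share their first $2m-1$ moments. Moreover, $\omega(M)u=m^{-1/2}(0,\dots,0,1)^\top$, which gives (3). The vectors $u,\dots,M^mu$ are linearly independent, so $M$ has simple eigenvalues and $G$ has $m+1$ atoms.

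The vector with entries $v_i/(x-x_i)$ followed by $1$ is an eigenvector with eigenvalue $x$. Its squared norm is $1+S(x)$. By partial fractions, its inner product with $u$ is $m^{-1/2}/\omega(x)$. This gives the stated mass. ∎

Since $m\ge8$, Lemma 1 gives $\|v\|(1+\sqrt{11})\le(1+\sqrt{11})/\sqrt{24}<1$. Lemma 2 therefore applies at $b_r$:

$$\text{for every } r,\ \text{some } G_r\in\mathcal D \text{ has mass at least } \tfrac1{12m} \text{ at } b_r. \tag{5}$$

A nonzero polynomial of degree at most $2m$ that is nonnegative on the range cannot vanish at $m+1$ interior points. Hence the moment vector is interior, and $\mathcal D$ is a moment set of order $2m$.

**Lemma 3.** *Suppose that $m4^{1-j}\le\theta\le1/200$, that $r/K\in[\gamma,1-\gamma]$, and that $F\in\mathcal D$ satisfies $\int_{[a_r,g_r]}\omega^2dF\le\theta/m$. Let $p=r/K-6\theta/m$. After rescaling the range to $[0,1]$, every newsvendor solution of $F$ satisfies*

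$$\rho(y^\circ)\ge\frac{\gamma d}{192\,j^3K^2},\qquad\text{while}\qquad\rho^*\le\frac{11\,\theta d}{jK^2}.$$

*Proof.* The first $2m-2$ moments of $U$ define a moment set that contains both $U$ and $\mathcal D$. Its moment vector is interior because $U$ has $m$ interior atoms. Consider

$$Q(x)=T_{j-1}\big(T_K(x)/d\big)^2\big/\,T_{j-1}(2)^2.$$

This polynomial has degree at most $2m-2$ and equals $1$ at both endpoints of $J_r$. Its expectation under $U$ is at most $T_{j-1}(2)^{-2}\le4^{1-j}\le\theta/m$. By Proposition 2(b), every $G\in\mathcal D$ satisfies

$$\Big|G(g_r)-\frac rK\Big|\le\frac\theta m,\qquad G(t_r(-2))\le\frac{r-1}K+\frac\theta m<p. \tag{6}$$

Thus $p<G(g_r)\le p+7\theta/m$, and the newsvendor solutions of $G$ lie in $J_r$. Consequently,

$$\rho^*\le\rho(g_r)\le\frac{7\theta}m\cdot\frac{2\pi d}K\le\frac{44\,\theta d}{jK^2}.$$

Since $\omega^2\ge1/4$ on $[a_r,g_r]$, this interval has $F$-mass at most $4\theta/m$. By (6), $F(a_r-)\ge r/K-5\theta/m>p$, so $y^\circ<a_r$. On the other hand, (5) and (6) give

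$$G_r(b_r-)\le p+\frac{7\theta}m-\frac1{12m}\le p-\frac1{24m}.$$

By (1) and (4), $R_{G_r}(y^\circ)\ge(b_r-a_r)/(24m)\ge\gamma d/(48j^3K^2)$. Rescaling divides both bounds by 4. ∎

We now choose the parameters. Call $r$ *admissible* if $r/K\in[\gamma,1-\gamma]$ and $[1-r/K,\,1-(r-1)/K]\subset I$. Fix $\gamma\in(0,1/2)$ such that at least $\gamma K$ indices are admissible for all large $K$.

Let $j=\lceil2\log_2K\rceil$, where $K$ is the largest integer for which

$$2jK\le n\qquad\text{and}\qquad jK^3\le1/\varepsilon. \tag{7}$$

The choice of $n_0$ and $\varepsilon_0$ makes $K$ as large as needed. Set $\theta=1/(\gamma K)$ and $d=\gamma jK^3\varepsilon/11\le1/2$. Since $4j\le2^j$, we have $m4^{1-j}\le K2^{-j}\le1/K\le\theta\le1/200$.

Let $F\in\mathcal D$. By (3) and the disjointness of the intervals $[a_r,g_r]$, some admissible $r$ satisfies the hypothesis of Lemma 3. The resulting $\beta=1-p$ lies in $I$, and

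$$\rho^*\le\varepsilon,\qquad\rho(y^\circ)\ge\frac{\gamma^2K\varepsilon}{2112\,j^2}.$$

If $K+1$ violates the first condition in (7), then $K\ge c'n/\log n$ and $j=O(\log n)$. Otherwise it violates the second, so $K\ge c'(\varepsilon\log(1/\varepsilon))^{-1/3}$ and $j=O(\log(1/\varepsilon))$. Here $c'>0$ is absolute. The two cases give the two terms in the theorem. ∎

### Proof of Theorem 2

A jointly upper semicontinuous function of a real parameter and a point of a compact metric space has a maximizer that is Borel in the parameter (Bertsekas and Shreve 1978, Proposition 7.33). The set $\{(v,G,x):G(x-)\le v\le G(x)\}$ is closed, which supplies the semicontinuity needed for all the choices below.

**(a)** For $t\in[0,2]$, let $x_G(t)$ be the unique $x\in[0,1]$ with $G(x-)\le t-x\le G(x)$. Let $G_t^+$ maximize and $G_t^-$ minimize $x_G(t)$ over $\mathcal D$. Select

$$F=\frac14\int_0^2(G_t^++G_t^-)\,dt.$$

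Fix $\beta$, a newsvendor solution $y$ of $F$, and an $H\in\mathcal D$ whose solutions lie to the right of $y$. Then $R=R_H(y)$ is the area of

$$\Omega=\{(\xi,\eta):\ \xi>0,\ 0<\eta<p-H(y+\xi)\}.$$

For $(\xi,\eta)\in\Omega$, put $t=y+p+\xi-\eta\in(0,2)$. Since $y+\xi+H(y+\xi)<t$, we have $x_{G_t^+}(t)\ge x_H(t)\ge y+\xi$. Therefore $G_t^+\le p-\eta$ to the left of $y+\xi$, and

$$R_{G_t^+}(y)\ge\xi\eta.$$

Change coordinates to $s=\xi-\eta$ and $h=\min\{\xi,\eta\}$. This preserves area, and $\xi\eta=h(h+|s|)$. Let $w(s)$ be the supremum of $h$ over the slice of $\Omega$ at $s$, or zero if the slice is empty. Then $\int w\ge R$. Since $t=y+p+s$, Proposition 1 gives

$$4\rho^*\ge\int w(s)\big(w(s)+|s|\big)\,ds.$$

For all $\tau>0$ and $w\ge0$, we have $w(w+|s|)\ge\tau w-\frac14\big((\tau-|s|)^+\big)^2$. Integrating yields $4\rho^*\ge\tau R-\tau^3/6$. With $\tau=\sqrt{2R}$, this reads $(2R)^{3/2}\le12\rho^*$, which is the claim.

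**(b)** By Carathéodory's theorem, some $G_0\in\mathcal D$ has at most $n+1$ atoms. Let $\mathcal C$ be the set of values of its c.d.f., so that $|\mathcal C|\le n+2$. The function $\psi(t)=1/(t\log^2(e^2/t))$ is decreasing on $(0,1]$ and has integral $1/2$. Hence

$$w(v)=\frac1{n+2}\sum_{c\in\mathcal C}\psi(|v-c|)$$

has integral at most 1 over $(0,1)$.

Let $G_v^+$ maximize the largest $v$-quantile over $\mathcal D$, and let $G_v^-$ minimize the smallest. Let $F$ be the mixture that puts weight $w(v)\,dv/3$ on each of $G_v^\pm$, and the remaining weight, at least $1/3$, on $G_0$.

Fix $\beta$, $y$, and $H$ as in (a). By the reduction in §3, we may assume $y^*>y$. Let $a(v)$ be the length of $\{x\in(y,y^*):H(x)\le v\}$. By (2),

$$R_H(y)\le\varepsilon+\int_0^pa(v)\,dv.$$

We have $G_v^+\le v$ on $(y,y+a(v))$, so $R_{G_v^+}(y)\ge(p-v)a(v)$. Proposition 1 then gives

$$\int_0^p(p-v)\,a(v)\,w(v)\,dv\le3\varepsilon,\qquad R_{G_0}(y)\le3\varepsilon. \tag{8}$$

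Let $\Delta$ be the distance from $p$ to $\mathcal C$. Then

$$\Delta\,(y^*-y)\le\int_y^{y^*}|G_0-p|\le R_{G_0}(y)+R_{G_0}(y^*)\le4\varepsilon.$$

Since $a\le y^*-y\le1$, the values of $v$ with $p-v<\max\{\Delta,\varepsilon\}$ contribute at most $4\varepsilon$ to $\int_0^p a$.

For any other $v$, some $c\in\mathcal C$ lies within $t=\min\{2(p-v),1\}\ge\varepsilon$ of $v$. Hence

$$(p-v)\,w(v)\ge\frac{t\,\psi(t)}{2(n+2)}\ge\frac1{2(n+2)\log^2(e^2/\varepsilon)}.$$

With (8), this gives $R_H(y)\le5\varepsilon+6(n+2)\varepsilon\log^2(e^2/\varepsilon)$, which implies the claim. ∎

### Proof of Theorem 3

We take $\varepsilon$ small in terms of $\beta$ alone, using $n\le L+1$. The constants $c_i>0$ depend only on $\beta$.

*The instance.* Let $k=n-1$ and $s=\varepsilon^{1/k}\in[\sqrt\varepsilon,1/16]$. Put

$$V(x)=T_k(2x/s-1),\qquad Q_0(x)=(1-x)(1+V(x)).$$

The polynomial $Q_0$ has degree $n$ and is nonnegative on $[0,1]$. For $u\ge1$,

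$$\max\{u^k,\tfrac12(2u-1)^k\}\le T_k(u)\le\tfrac12(2u)^k.$$

Hence $V(x)\ge(x/s)^k$ for $x\ge s$, $V(1/2)\ge1/\varepsilon$, and $1+V\le(4/s)^k\le\varepsilon^{-2}$ on $[0,1]$.

Define $s<y<z$ by $V(y)=16L$ and $V(z)=32L$. Then

$$z\le(32L\varepsilon)^{1/k}\le\sqrt s\le\tfrac14,\qquad z/s\le\sqrt{32L},\qquad y^n\le16L\varepsilon.$$

Moreover,

- $Q_0\le2$ on $[0,s]$;
- $Q_0\ge8L$ on $[y,1/2]$;
- $(1-x)/\varepsilon\le Q_0(x)\le(1-x)/\varepsilon^2$ on $[1/2,1]$.

For $0\le\kappa\le5L$, let $w_\kappa(x)=\exp(\kappa x^n-Q_0(x))$. Since $\kappa y^n\le1$,

$$e^{-2}s\le\int_0^yw_\kappa\le ey\le1. \tag{9}$$

Consider the ratio $\int_y^1w_\kappa\big/\int_0^yw_\kappa$. At $\kappa=0$, it is at most $e^2(\varepsilon^8+\varepsilon)/s\le2e^2\sqrt\varepsilon$. At $\kappa=5L$, integration over $[1-\varepsilon^2,1]$ shows that it is at least $\varepsilon^2e^{4L-1}=\varepsilon^{-2}/e$. For some intermediate $\kappa$, it therefore equals $\beta/p$.

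Let $F$ have density $f$ proportional to this $w_\kappa$, and let $\mathcal D$ be defined by its first $n$ moments. The moment vector is interior because $f>0$. Since $\log f$ is a polynomial of degree at most $n$, Gibbs' inequality shows that $F$ is the maximum-entropy distribution of $\mathcal D$. Its unique newsvendor solution is $y$. By (9),

$$f\le\varepsilon^{-6}e^{-Q_0}\ \text{ on }[0,1],\qquad f\ge pe^{-3}/y\ \text{ on }[0,s]. \tag{10}$$

*The minimax regret.* By (10), $0\le F(1/2)-p\le\varepsilon^2$. Splitting according to whether $Q_0\le8L$ gives $E_F[Q_0]\le8L+8L\varepsilon^2\le9L$. Thus $\lambda(1/2)\le9L/Q_0(1/2)\le18L\varepsilon$, and Proposition 2(b) yields

$$|G(1/2)-p|\le20L\varepsilon\quad\text{for all }G\in\mathcal D. \tag{11}$$

By monotonicity of $G$, we have $R_G(1/2)\le\frac12|G(1/2)-p|$. Hence $\rho^*\le10L\varepsilon$.

*The regret of $y$.* Let $Q$ have degree at most $n$, be nonnegative on $[0,1]$, and satisfy $Q(z)=1$. Let $B=\max_{[0,s]}Q$. Chebyshev's growth bound and Markov's derivative bound (Rivlin 1990) give

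$$1\le B\,T_n(2z/s-1)\le B\cdot\frac{4z}s\cdot32L,\qquad \max_{[0,s]}|Q'|\le\frac{2n^2B}s,$$

where we used $T_{k+1}(u)\le2uT_k(u)$ for $u\ge1$. The derivative bound implies $\int_0^sQ\ge Bs/(8n^2)$. With (10), we obtain

$$\lambda(z)\ge\frac{c_1s^2}{n^2yzL}\ge\frac{c_1}{32n^2L^2}\ge40L\varepsilon.$$

Let $G\in\mathcal D$ place mass $\lambda(z)$ at $z$. By (11), $G(z-)\le p-\lambda(z)/2$, so $R_G(y)\ge(z-y)\lambda(z)/2$.

It remains to bound $z-y$. For $u=\cosh t>1$, we have $uT_k'(u)/T_k(u)=k\tanh(kt)/\tanh t\le k^2$. Since $V(z)=2V(y)$, it follows that $2z/s-1\ge2^{1/k^2}(2y/s-1)$. Together with $2y/s-1\ge y/s$, this gives $z-y\ge y\log2/(2k^2)$. Therefore

$$\rho(y)\ge\frac{c_2s^2}{n^4zL}\ge\frac{c_3\,s}{n^4L^{3/2}}.\qquad∎$$

### Proof of Theorem 4

**(a)** Let $F$ be the analytic center, and let $F(y)=p$. By the reduction in §3, it suffices to consider $H\in\mathcal D$ with solutions to the right of $y$, and $y^*>y$. On $(y,y^*)$, Propositions 2 and 3 give

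$$(p-H)^+\le(F-H)^+\le\lambda\le f.$$

Hence $W(x)=\int_y^x(p-H)^+$ satisfies $W\le F-p$ and $0\le W'\le1$. It follows that

$$\rho^*\ge R_F(y^*)=\int_y^{y^*}(F-p)\ge\int_y^{y^*}WW'=\tfrac12W(y^*)^2.$$

Inequality (2) now gives $R_H(y)\le\rho^*+\sqrt{2\rho^*}$.

**(b)** We reuse the construction of Theorem 1 on $[-2,2]$, noting that the analytic center commutes with affine rescaling. Fix $K$, $\gamma$, and an admissible $r$, all depending only on $I$. For small $d$, take $j=\lceil\log_2(1/d)\rceil$ and $\theta=(K+3)d$. Then $m4^{1-j}\le K2^{-j}\le\theta\le1/200$, and Lemma 1 gives $\|v\|<d$.

Let $X$ be the set of points of $[-2+2d,2-2d]$ at distance at least $d$ from $J_1\cup\dots\cup J_K$. Then

$$|X|\ge4-(4+2\pi+2K)d,\qquad S\le1\ \text{ on }X,\qquad\int_XS\le\frac{2\|v\|^2}d\le2d.$$

Lemma 2 applies at every $x\in X$. By Propositions 2(a) and 3, the density $f$ of the analytic center therefore satisfies

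$$4m\,\omega^2f\ge\frac1{1+S}\ge1-S\quad\text{on }X.$$

Integrating gives $m\int_X\omega^2f\ge1-(6+2\pi+2K)d/4\ge1-\theta$. By (3), $\int_{[a_r,g_r]}\omega^2f\le\theta/m$.

Lemma 3 now provides a $\beta\in I$ at which

$$\rho^*\le\frac{Cd^2}{\log(1/d)},\qquad\rho(y^\circ)\ge\frac{c'd}{\log^3(1/d)},$$

with constants depending only on $I$. Take $d$ to be a sufficiently small constant multiple of $\sqrt{\varepsilon\log(1/\varepsilon)}$. The order of the moment set is then $2jK=O(\log(1/\varepsilon))$, and both claimed bounds follow. ∎
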